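# Non-Local Means with Logarithmically Many Photons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much light is needed to denoise an arbitrary image of $n$ pixels, corrupted by Poisson noise, as well as an "Oracle" which knows the image and applies the best function of each noisy patch. Let $T$ and $k\ge1$ be the expected numbers of photons in the image and in a patch at peak intensity, and let the intensity per pixel tend to zero. For bounded $k$, the classical Non-Local Means Filter can fail whenever $T=o(\sqrt n)$. We prove that the Oracle can be matched if and only if $T/\ln n\to\infty$, and we construct a Non-Local Means Filter which does so in almost linear time. For growing patches there is a sharp threshold at $k=e\ln(T/\ln n)$: below it the Oracle can be matched on every image, and above it no estimator achieves this. The results need no smoothness, no stationarity and no splitting of the pixels.

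**Keywords:** Non-Local Means · Poisson noise · "Oracle" estimator · Photon-limited imaging · Minimax regret

## 1 Introduction

In astronomy, microscopy and spectral imaging, a detector often records far fewer photons than it has pixels. Variance stabilization (Mäkitalo and Foi (2011 [16])) then becomes inaccurate, and merging neighbouring pixels destroys fine textures. One would like to keep the full resolution and to rely on the repetitions in the image instead.

This is the purpose of the Non-Local Means Filter of Buades, Coll and Morel (2005 [3]), and of its Poisson descendants due to Deledalle, Tupin and Denis (2010 [6]) and Salmon et al. (2014 [19]). Jin, Grama and Liu (2013 [13]) derive such a filter by imitating an "Oracle". For a version with split pixels they obtain the optimal rate on Hölder images at a fixed light level. A linear filter attains that rate as well, and their experiments need an extra smoothing step at low counts. Their work thus leaves open how dark an image can be before its repetitions become unusable. The analyses of Arias-Castro, Salmon and Willett (2012 [1]) and Maleki, Narayan and Baraniuk (2012 [17]) concern specific image models with additive noise.

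Guarantees for arbitrary signals come from universal denoising, where one competes with the best sliding-window rule. See Weissman et al. (2005 [23]), Sivaramakrishnan and Weissman (2008 [20]) and, for lower bounds, Viswanathan and Ordentlich (2009 [22]). There the noise law is fixed and a window has $O(\ln n)$ pixels. The multivariate Poisson bounds of Jana et al. (2023 [12]) also grow exponentially with the dimension. In very low light, windows of this size are almost always empty. Li et al. (2015 [15]) learn general mixtures from sparse samples, but the number of samples must then be at least linear in the dimension. For patches with a bounded number of photons, this corresponds to $\sqrt n$ photons in the image.

In this paper we show that the true requirement is $\ln n$ photons. The main idea is that the patches of an image are translates of one another, and that a patch with few photons is sensitive only to a few local Fourier coefficients. We first deduce that the description length of the Oracle is logarithmic in the number of pixels. We then construct two filters. The first is a Non-Local Means Filter which merges pixels of similar *phase* instead of neighbouring pixels. The second is costly, but it reaches the largest possible patch size. Finally we prove matching lower bounds.

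Section 2 introduces the Oracle, shows where the classical filter fails, and bounds the complexity of the Oracle. Section 3 gives the filters and their convergence theorems, and Section 4 establishes optimality. Section 5 concludes, and the proofs are collected in Section 6.

## 2 The "Oracle" estimator

### 2.1 Some notations

The pixels form the periodic grid $\mathbf I=(\mathbb Z/N\mathbb Z)^2$, with $n=N^2$. The image is $f=\Gamma g$, where the peak intensity $\Gamma>0$ is known and $g:\mathbf I\to[0,1]$ is arbitrary. We observe independent Poisson variables $Y(x)$ with means $f(x)$.

Let $\mathbf U=\{-r,\dots,r\}^2$, $\ell=2r+1$ and $m=\ell^2$. The patches at $x$ are $Y_x=(Y(x+u))_{u\in\mathbf U}$ and $g_x=(g(x+u))_{u\in\mathbf U}$. Put
$$k=\Gamma m,\qquad T=\Gamma n,\qquad t=T/\ln n .$$
We always assume $k\ge1$ and $2\ell\le N$. In asymptotic statements $n\to\infty$, and $\Gamma$ and $r$ depend on $n$.

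We write $\operatorname{av}$ for the average over a finite set and $|z|$ for the sum of a vector of counts. The vector $\mathbf 1_u$ has one photon at $u$. For $\theta\in[0,1]^{\mathbf U}$, $P_\theta$ is the law of independent Poisson counts with means $\Gamma\theta(u)$. Positive constants $c,C$ are absolute, and $C_p$ depends only on $p$.

The square $\mathbf H=\{-\ell,\dots,\ell-1\}^2$ has $4m$ points and contains $\mathbf U+\mathbf U$. We identify it with $(\mathbb Z/2\ell\mathbb Z)^2$, and for $\xi\in\mathbf H$ we set
$$\chi_\xi(s)=e^{\pi i\,\xi\cdot s/\ell},\qquad \widetilde h(\xi)=\operatorname{av}_{s\in\mathbf H}h(s)\overline{\chi_\xi(s)}.$$

A *rule* is any map $\phi:\mathbb N^{\mathbf U}\to\mathbb R$. Its loss, its risk and the Oracle risk are
$$L(\phi)=\operatorname{av}_x\big(\phi(Y_x)-g(x)\big)^2,\qquad R(\phi)=\mathbb EL(\phi),\qquad R^*(g)=\inf_\phi R(\phi).$$
An estimator $\widehat f$ may use all the data. Its risk is $R(\widehat f,g)=\mathbb E\operatorname{av}_x(\widehat f(x)/\Gamma-g(x))^2$. We study the regret and the minimax regret
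$$\operatorname{Reg}(\widehat f,g)=R(\widehat f,g)-R^*(g),\qquad \mathcal R=\inf_{\widehat f}\sup_g\operatorname{Reg}(\widehat f,g).$$
Constant images show that $\mathcal R\ge0$.

### 2.2 The Non-Local Means algorithm

Let the search window $\mathbf W$ be a centred square of side at least $3$, or the whole grid. The classical filter is
$$\widehat f(x)=\frac{\sum_{y\in x+\mathbf W}F(\|Y_x-Y_y\|_2^2)\,Y(y)}{\sum_{y\in x+\mathbf W}F(\|Y_x-Y_y\|_2^2)},\tag{1}$$
where $F\ge0$ is non-increasing and $F(0)>0$. We allow $F$ to depend on $n,m,\Gamma$ and on the total count in $x+\mathbf W$. This covers the first step of the algorithm of [13] with the rectangular kernel.

**Theorem 1.** *Assume that $N$ is even and $kT=o(\sqrt n)$. Let $g$ be the indicator of the even columns. Then every filter (1) satisfies*
$$R(\widehat f,g)\ge\tfrac1{36}-o(1),\qquad\text{whereas}\qquad R^*(g)\le\tfrac14e^{-k/2}+o(1).$$
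*In particular, its regret stays bounded away from zero if $k\ge5$.*

The proof is in Section 6.1. The filter fails because too few pairs of patches have photons at the same position.

### 2.3 Oracle estimator

The infimum $R^*(g)$ is attained by the posterior mean
$$\phi^*(z)=\frac{\sum_{y\in\mathbf I}P_{g_y}(z)\,g(y)}{\sum_{y\in\mathbf I}P_{g_y}(z)}\qquad(0/0=0).$$
This is a non-local mean which compares the noisy patch with every *clean* patch of the image, as in Levin and Nadler (2011 [14]). It differs from the Oracle of [13], whose weights use the clean value of the pixel being estimated.

For $1<p\le2$ put
$$p'=p/(p-1),\qquad q=p^{-1/(p-1)}.$$
Thus $q=1/2$ for $p=2$, and $q$ decreases to $1/e$ as $p\downarrow1$.

**Theorem 2.** *Let $1<p\le2$, $0<\varepsilon\le1$ and $J=\lceil2k+2\ln(1/\varepsilon)\rceil$. There is a finite set $\Phi$ of rules with values in $[0,1]$, all vanishing for $|z|>J$, such that*
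$$\ln\operatorname{card}\Phi\le C_p\,J^{2p'+1}\varepsilon^{-p'}e^{qk}\ln(2m)$$
*and, for every image $g$,*
$$\min_{\phi\in\Phi}R(\phi)\le R^*(g)+2\varepsilon .$$

The proof is in Section 6.2. A single clean patch takes on the order of $m$ bits to describe. For fixed $k$ and $\varepsilon$, the whole Oracle takes only $O(\ln m)$ bits.

## 3 Filters for low light

### 3.1 Construction of the filters

Our first filter has one integer parameter $K$.

---

**Algorithm.** Non-Local Means with phase binning

**Step 1.** Compute the averaged periodogram
$$\widehat\sigma(\xi)=\operatorname{av}_{y\in\mathbf I}\Big|\frac1{4k}\sum_{s\in\mathbf H}Y(y+s)\overline{\chi_\xi(s)}\Big|^2,\qquad\xi\in\mathbf H .$$
Let $S$ consist of the $\min(K,4m)$ frequencies with the largest values.

**Step 2.** Divide the unit circle into $K$ equal arcs. Put $u,u'\in\mathbf U$ in the same bin if, for each $\xi\in S$, the points $\chi_\xi(u)$ and $\chi_\xi(u')$ lie in the same arc. Let $B_x$ be the vector of the counts of $Y_x$ in the bins, the central pixel being omitted.

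**Step 3.** Return
$$\widehat f_{\rm bin}(x)=\min\bigg\{\Gamma,\ \frac{\sum_{y\in\mathbf I}\mathbb 1\{B_y=B_x\}\,Y(y)}{\sum_{y\in\mathbf I}\mathbb 1\{B_y=B_x\}}\bigg\}.$$

---

The periodogram is the Fourier transform of a windowed autocorrelation, and each photon contributes to at most $m$ vectors $B_x$. For $K=O(\ln n)$, the fast Fourier transform and sorting give an expected cost of $O(kn\ln n)$ operations.

The bins are the Bohr cells familiar from arithmetic regularity; see Green (2005 [8]), and Frieze and Kannan (1999 [7]) for the matrix analogue. Comparing patches after a spectral projection was proposed by Tasdizen (2009 [21]), and exact matching of contexts is used in [23].

The second filter rests on the identity
$$\mathbb E\,[\,Z\,G(Z-1)\,]=\lambda\,\mathbb E\,G(Z)\qquad\text{for }Z\text{ Poisson with mean }\lambda\tag{2}$$
(Hudson (1978 [11])). It shows that the criterion
$$\widehat L(\phi)=\operatorname{av}_x\big[\phi(Y_x)^2-2\Gamma^{-1}Y(x)\,\phi(Y_x-\mathbf 1_0)\big],$$
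also used in [12], has mean $R(\phi)-\operatorname{av}g^2$. Let $\widehat\phi$ minimize $\widehat L$ over the set $\Phi$ constructed for Theorem 2, and put $\widehat f_{\rm sel}(x)=\Gamma\widehat\phi(Y_x)$.

### 3.2 Convergence theorems

**Theorem 3.** *Let $t\ge e$ and $K=\lceil(\ln t)^{1/3}\rceil$. Then, for every image $g$,*
$$\operatorname{Reg}(\widehat f_{\rm bin},g)\le C\,k\,e^{k/4}(\ln t)^{-1/6}+\Gamma .$$

The proof is in Section 6.3. The second filter has a polynomial rate and tolerates much larger patches.

**Theorem 4.** *(a) Let $1<p\le2$, $e^{qk}\le t$ and $\varepsilon=(e^{qk}/t)^{1/(p'+1)}$. Then, for every image $g$,*
$$\operatorname{Reg}(\widehat f_{\rm sel},g)\le C_p(\ln t)^{2p'+3}\big(e^{qk}/t\big)^{1/(p'+1)}.$$

*(b) Let $k=o(\ln t)$, $p=2$ and $\varepsilon=t^{-1/4}$. Then, for each fixed $g_0\in(0,1)$,*
$$\sup_{g\ge g_0}\operatorname{Reg}(\widehat f_{\rm sel},g)\le t^{-1/2+o(1)}.$$

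The proof is in Section 6.4.

## 4 Optimality of the filters

The following bounds apply to all estimators, whether or not they use patches.

**Theorem 5.** *Assume that $\Gamma\to0$.*

*(a) If $T\le n^{1/6}$, then for large $n$*
$$\inf_{\widehat f}\sup_{g\ge1/2}\operatorname{Reg}(\widehat f,g)\ge c\min(1,t^{-1/2}).$$

*(b) If $t\to\infty$ and $\liminf k/\ln t>e$, then $\liminf\mathcal R\ge(e-1)/e^2$.*

The proof is in Section 6.5. Theorems 3–5 combine to give our main result; for its second part, take $p$ close to $1$ in Theorem 4(a).

**Corollary.** *Assume that $\Gamma\to0$.*

1. *For bounded $k$, we have $\mathcal R\to0$ if and only if $T/\ln n\to\infty$. In that case the maximal regret of $\widehat f_{\rm bin}$ tends to zero.*
2. *Let $T/\ln n\to\infty$ and $k/\ln(T/\ln n)\to\kappa$. Then $\mathcal R\to0$ if $\kappa<e$, and $\liminf\mathcal R\ge(e-1)/e^2$ if $\kappa>e$.*
3. *If $k=o(\ln t)$ and $T\le n^{1/6}$, the minimax regret over the images $g\ge g_0$, for fixed $g_0\in(0,1/2]$, is $(\ln n/T)^{1/2+o(1)}$.*

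The number $1/e$ is the capacity of the peak-limited Poisson channel (see Wyner (1988 [24])), and capacity is known to govern the approximation of output laws (Han and Verdú (1993 [9])). That principle suggests a dictionary of $e^{k/e}$ patches, each costing $m$ parameters. The corollary shows that the cost per entry is in effect only $\ln n$ photons.

## 5 Conclusion

Slightly more than $\ln n$ photons suffice to learn the best filter on patches with boundedly many photons, whatever the image, and Non-Local Means reaches this limit once its patches are binned by phase. With $T$ photons, the largest learnable patch holds $e\ln(T/\ln n)$ photons at peak intensity, to first order.

The results are theoretical, and we have not tested the filters numerically. The filter $\widehat f_{\rm sel}$ uses an exhaustive search, and we do not know whether the constant $e$ can be reached in polynomial time. In the regime of part 3 of the corollary, if the images may vanish, our bounds only place the exponent of the rate between $1/3$ and $1/2$.

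## 6 Appendix: Proofs of the main results

### 6.1 Proof of Theorem 1

One photon in the patch reveals the parity of the central column. A patch is empty with probability at most $e^{-\Gamma\ell(\ell-1)/2}$, and $\Gamma\ell\le T/\sqrt n\to0$. Answering $1/2$ on empty patches gives the bound on $R^*$.

Fix a dark pixel $x$. Write $y^\pm=y\pm(1,0)$ and $\partial^\pm=\{\pm(r+1)\}\times\{-r,\dots,r\}$. Consider three events.

- (i) The patches at $x^-,x,x^+$ contain the same photons, so do the three search windows, and these three pixels hold no photon.
- (ii) For $x'\in\{x^-,x,x^+\}$, we have $\langle Y_{x'},Y_y\rangle=0$ whenever $Y(y)>0$.
- (iii) Whenever $\langle Y_x,Y_y\rangle>0$, one of the sets $y+\partial^\pm$ holds no photon.

Event (i) fails with probability $O(\Gamma N)$. If (i) holds and (ii) fails, there are photons at $y$, $y+u$ and $x'+u$ for some $y\ne x'$ and $u\in\mathbf U\setminus\{0\}$. These pixels are distinct unless $y=x'+u$, so this has probability $O(nm\Gamma^3+m\Gamma^2)$.

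If (iii) fails, there are photons at three distinct pixels $y+u$, $y+v^+$, $y+v^-$, with $u\in\mathbf U$ and $v^\pm\in\partial^\pm$, and at $x+u$. The last pixel coincides with one of the others for at most three values of $y$. This has probability $O(nm^2\Gamma^4+m^2\Gamma^3)$. All these bounds tend to zero because $kT=o(\sqrt n)$.

Suppose that the three events hold. Then $F$ and $\|Y_{x'}\|_2$ are the same at the three pixels. By (ii), the numerators in (1) are equal. Denote the denominators by $D^-,D,D^+$, and let $y\in x+\mathbf W$.

If $\langle Y_x,Y_y\rangle=0$, then $\|Y_{x^\pm}-Y_y\|_2\le\|Y_x-Y_y\|_2$, and $y$ lies in one of the windows $x^\pm+\mathbf W$. These pixels contribute at most $D^-+D^+$ to $D$.

Otherwise, suppose for instance that $y+\partial^+$ holds no photon. Neither does $x+\partial^+$, so $\|Y_{x^+}-Y_{y^+}\|_2\le\|Y_x-Y_y\|_2$, and $y^+\in x^++\mathbf W$. These pixels also contribute at most $D^-+D^+$.

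Hence $D\le4\max D^\pm$. With $\alpha=\min\widehat f(x^\pm)/\Gamma$ we get $\widehat f(x)/\Gamma\ge\alpha/4$, and
$$\Big(\frac{\widehat f(x)}\Gamma\Big)^2+\frac12\sum_\pm\Big(\frac{\widehat f(x^\pm)}\Gamma-1\Big)^2\ge\frac{\alpha^2}{16}+\frac{(1-\alpha)^2}2\ge\frac1{18}.$$
Take expectations and sum over the $n/2$ dark pixels. ∎

### 6.2 Proof of Theorem 2

Let $Q$ be the law $P_\theta$ with $\theta\equiv q$, let $\|\cdot\|_p$ be the norm of $L^p(Q)$, and put $M=e^{qk}$. Set
$$\Lambda_\theta(z)=\frac{P_\theta(z)}{Q(z)}=\prod_{u\in\mathbf U}e^{\Gamma(q-\theta(u))}\big(\theta(u)/q\big)^{z(u)}.$$
Since $q^{1-p}=p$, the measure $\Lambda_\theta^pQ$ is the Poisson law with means $p\Gamma\theta(u)^p\le2\Gamma$, multiplied by
$$\exp\Big(\Gamma\sum_u\big[(p-1)q-p\theta(u)+p\theta(u)^p\big]\Big)\le M^{p-1}.$$
Using Jensen's inequality and $1+2k\le3k$, we obtain
$$\|\Lambda_\theta\|_p\le M^{1/p'},\qquad\mathbb E_Q(1+|z|)^{p-1}\Lambda_\theta^p\le(3kM)^{p-1}.\tag{3}$$

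We need two lemmas. The first is Maurey's sampling argument.

**Lemma 1.** *If all elements of a set $\mathcal F\subset L^p(Q)$ have norm at most $B$, then each element of $\operatorname{conv}\mathcal F$ is within $4B\nu^{-1/p'}$ of an average of $\nu$ elements of $\mathcal F$.*

*Proof.* Sample $\nu$ elements independently according to the convex weights. For independent centred real variables and $1\le p\le2$, one has $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$ (von Bahr and Esseen [2]). Apply this at each $z$ and integrate. The mean $p$-th power of the error is at most $2\nu^{1-p}(2B)^p$. ∎

The second says that a few photons cannot detect a perturbation of the patches which is small in operator norm. Finite sets carry the uniform probability.

**Lemma 2.** *Let $\mathbf S$ be finite, $\theta_s,\theta'_s\in[0,1]^{\mathbf U}$ and $|v(s)|\le1$ for $s\in\mathbf S$. Suppose that the operator $A\mu=\operatorname{av}_s\mu(s)(\theta_s-\theta_s')$ from $L^2(\mathbf S)$ to $L^2(\mathbf U)$ has norm at most $\tau$. Then*
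$$\big\|\operatorname{av}_sv(s)(\Lambda_{\theta_s}-\Lambda_{\theta'_s})\big\|_p\le4k(M\tau^2)^{1/p'}.$$

*Proof.* The kernel of $A$ is bounded by $1$, so $A$ has norm at most $1$ from $L^1$ to $L^1$. By the Riesz–Thorin theorem its norm from $L^p$ to $L^p$ is at most $\tau^{2/p'}$.

For $\alpha\in[0,1]$ let $\theta_s^\alpha=\alpha\theta_s+(1-\alpha)\theta'_s$. Let $G(\cdot,z)$ be the image under $A$ of $s\mapsto v(s)\Lambda_{\theta_s^\alpha}(z)$. For each $z$,
$$\operatorname{av}_u|G(u,z)|^p\le\tau^{2(p-1)}\operatorname{av}_s\Lambda_{\theta^\alpha_s}(z)^p.\tag{4}$$
Differentiation gives
$$\frac d{d\alpha}\operatorname{av}_sv(s)\Lambda_{\theta_s^\alpha}(z)=\frac1q\sum_uz(u)G(u,z-\mathbf 1_u)-k\operatorname{av}_uG(u,z).$$
By (3) and (4), the last term has norm at most $k(M\tau^2)^{1/p'}$. By Hölder's inequality and (2), the $p$-th power of the norm of the first term is at most
$$q^{-p}\,\mathbb E_Q|z|^{p-1}\sum_uz(u)|G(u,z-\mathbf 1_u)|^p=pk\,\mathbb E_Q(1+|z|)^{p-1}\operatorname{av}_u|G(u,z)|^p.$$
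By (3) and (4) this is at most $(3k)^p(M\tau^2)^{p-1}$. Integrate over $\alpha$. ∎

**Step 1: reduction to two densities.** Let $a=\operatorname{av}_x\Lambda_{g_x}$ and $b=\operatorname{av}_xg(x)\Lambda_{g_x}$. Then $b=a\phi^*$ and
$$\mathcal E(\phi):=R(\phi)-R^*(g)=\mathbb E_Q\,a\,(\phi-\phi^*)^2.$$
For any functions $a',b'$, let $\phi_{a',b'}(z)$ be the smallest minimizer of $|a'(z)\lambda-b'(z)|$ over $\lambda\in[0,1]$. With $\Delta=|a-a'|+|b-b'|$,
$$a|\phi_{a',b'}-\phi^*|\le|a'\phi_{a',b'}-b'|+\Delta\le|a'\phi^*-b'|+\Delta\le2\Delta.\tag{5}$$
In particular $\mathcal E(\phi_{a',b'})\le2\|\Delta\|_p$.

For $h,v\in[0,1]^{\mathbf H}$ put $h_s=(h(s+u))_{u\in\mathbf U}$ and
$$\Psi(h,v)=\operatorname{av}_{s\in\mathbf U}v(s)\Lambda_{h_s}.$$
Let $\mathcal A$ be the set of all these functions. With $g^y=(g(y+s))_{s\in\mathbf H}$ we have $a=\operatorname{av}_y\Psi(g^y,1)$ and $b=\operatorname{av}_y\Psi(g^y,g^y)$. Thus $a,b\in\operatorname{conv}\mathcal A$.

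**Step 2: nets of $\mathcal A$.** Let $j\ge1$ and $\tau=2^{-j/2}$. Round the real and imaginary parts of each $12\widetilde h(\xi)/\tau$ towards zero. By Parseval's identity, the resulting vector of $\mathbb Z^{8m}$ has squared Euclidean norm at most $144\cdot2^j$. The same bound holds for the sum of the absolute values of its entries. There are therefore at most $(16m+1)^{144\cdot2^j}$ such vectors. Choose a representative $h'\in[0,1]^{\mathbf H}$ for each vector that occurs.

If $h'$ represents $h$, then $\rho=h-h'$ satisfies $\max|\widetilde\rho|\le2\sqrt2\,\tau/12\le\tau/4$. The matrix $(\rho(s+u))_{s,u\in\mathbf H}$ has singular values $4m|\widetilde\rho(\xi)|$. The operator of Lemma 2 for the families $(h_s)_{s\in\mathbf U}$ and $(h'_s)_{s\in\mathbf U}$ is $1/m$ times a submatrix of it, so its norm is at most $\tau$. Hence
$$\|\Psi(h,v)-\Psi(h',v)\|_p\le4k(M2^{-j})^{1/p'}.$$

Moreover $\Psi(h',v)$ lies in the convex hull of $0$ and the $m$ functions $\Lambda_{h'_s}$. Apply Lemma 1 with $\nu=2^j$. We obtain a set $\mathcal A_j$, with $\ln\operatorname{card}\mathcal A_j\le C2^j\ln(2m)$, which approximates every element of $\mathcal A$ within
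$$\varepsilon_j=8k(M2^{-j})^{1/p'}.$$
By (3), $\mathcal A_0=\{0\}$ has this property for $j=0$.

**Step 3: the convex hull.** We sample separately at each scale, following the method of Carl, Kyrezi and Pajor [4]; see also [5]. Let $j_0$ be the least integer with $\varepsilon_{j_0}\le\varepsilon/8$. Then $2^{j_0}\le2M(64k/\varepsilon)^{p'}$ and $j_0\le C_pJ$.

Let $\mathcal D_j$ consist of the elements of $\mathcal A_j-\mathcal A_{j-1}$ of norm at most $3\varepsilon_j$. By telescoping and averaging, every element of $\operatorname{conv}\mathcal A$ is within $\varepsilon/8$ of $\sum_{j=1}^{j_0}\operatorname{conv}\mathcal D_j$. Lemma 1 with $\nu_j=\lceil(96j_0\varepsilon_j/\varepsilon)^{p'}\rceil$ approximates the $j$-th summand within $\varepsilon/(8j_0)$. This gives an $\varepsilon/4$-net of $\operatorname{conv}\mathcal A$, the logarithm of whose size is at most
$$C\ln(2m)\sum_{j=1}^{j_0}2^j\nu_j\le C_p\,j_0^{\,p'+1}(k/\varepsilon)^{p'}M\ln(2m).$$

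Let $\Phi$ consist of the rules $\phi_{a',b'}\mathbb 1\{|z|\le J\}$ with $a',b'$ in this net. Its size obeys the stated bound. Some pair has $\|\Delta\|_p\le\varepsilon/2$, and hence $\mathcal E(\phi_{a',b'})\le\varepsilon$. The truncation adds at most $\max_x\mathbb P(|Y_x|>J)\le e^{(e-1)k-J}\le\varepsilon^2$. ∎

### 6.3 Proof of Theorem 3

The next lemma replaces the splitting of the pixels. It uses Hoeffding's device [10] of averaging sums of independent terms.

**Lemma 3.** *For $y\in\mathbf I$ and $1\le j\le\nu$, let $W_y^j$ be a function of the counts in $y+\mathbf H$. Put $X^j=\operatorname{av}_y(W^j_y-\mathbb EW_y^j)$.*

*(i) If $\mathbb E\max_j(W_y^j)^2\le B^2$ for all $y$, then $\mathbb E\max_j|X^j|\le CB\sqrt{k\ln(2\nu)/T}$.*

*(ii) If $|W_y^j|\le B$ and $\operatorname{av}_y\mathbb E(W_y^j)^2\le Bv_j$, then $\mathbb E\max_j(|X^j|-v_j/4)\le CBk\ln(2\nu)/T$.*

*Proof.* Let $d=\lfloor N/(2\ell)\rfloor$, so that $d^{-2}\le16k/T$. Let $X_y^j$ be the average of $W^j_{y'}-\mathbb EW^j_{y'}$ over $y'\in y+2\ell\{0,\dots,d-1\}^2$. These $d^2$ terms involve disjoint sets of pixels, and $X^j=\operatorname{av}_yX_y^j$.

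For (i), symmetrization and the sub-Gaussian maximal inequality give $\mathbb E\max_j|X_y^j|\le2B\sqrt{2\ln(2\nu)}/d$. Average over $y$.

For (ii), take $\lambda=1/(4B)$. Hölder's inequality, independence, and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathbb Ee^{\pm\lambda d^2X^j}\le\prod_y\big(\mathbb Ee^{\pm\lambda d^2X_y^j}\big)^{1/n}\le e^{\lambda d^2v_j/4}.$$
By Jensen's inequality, the expected maximum is at most $\ln(2\nu)/(\lambda d^2)$. ∎

We write $L(\phi)$ and $\widehat L(\phi)$ as $\operatorname{av}_yW_y$, where $W_y$ averages their summands over $x\in y+\mathbf U$. For rules with values in $[0,1]$ we have $|W_y|\le1+2|Y_y|/k$, so (i) applies with $B=C$.

The regret of $\widehat f_{\rm bin}$ is at most $1$, so we may assume $k\le\ln t$.

**Step 1: the frequencies.** Put $\sigma(\xi)=\operatorname{av}_y|\widetilde{g^y}(\xi)|^2$, so that $\sum_\xi\sigma(\xi)\le1$. By the independence of the counts, $\mathbb E\widehat\sigma(\xi)-\sigma(\xi)$ does not depend on $\xi$.

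Let $\eta=\max_\xi|\widehat\sigma(\xi)-\mathbb E\widehat\sigma(\xi)|$. The count in $y+\mathbf H$, divided by $4k$, has a bounded fourth moment. Lemma 3(i) therefore gives $\mathbb E\eta\le C\sqrt{k/t}$. For $\xi\notin S$,
$$\sigma(\xi)\le\min_{\xi'\in S}\sigma(\xi')+2\eta\le1/K+2\eta.$$

**Step 2: the bins lose little information.** Fix $S$, and let $\Pi$ be the operator which averages over the bins. We bound the norm $\tau$ of the operator $A$ in Lemma 2 for $\mathbf S=\mathbf I$, $\theta_x=g_x$ and $\theta'_x=\Pi g_x$.

Let $w$ have norm $1$ in $L^2(\mathbf U)$, and put $\beta(\xi)=\operatorname{av}_{u\in\mathbf U}(w-\Pi w)(u)\chi_\xi(u)$. Parseval's identity gives $\sum_\xi|\beta(\xi)|^2\le4$. For $\xi\in S$ we have $|\beta(\xi)|\le\max_{\mathbf U}|\chi_\xi-\Pi\chi_\xi|\le2\pi/K$. For $s\in\mathbf U$,
$$A^*w(y+s)=\sum_\xi\widetilde{g^y}(\xi)\beta(\xi)\chi_\xi(s).$$
Bound the mean square of this sum over $s\in\mathbf U$ by four times its mean square over $\mathbf H$, and average over $y$. This yields
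$$\|A^*w\|^2\le4\sum_\xi\sigma(\xi)|\beta(\xi)|^2\le16\pi^2/K^2+16(1/K+2\eta).$$
Hence $\mathbb E\tau\le C(\ln t)^{-1/6}$.

Take $p=2$, $a'=\operatorname{av}_x\Lambda_{\Pi g_x}$ and $b'=\operatorname{av}_xg(x)\Lambda_{\Pi g_x}$. These functions depend only on the counts in the bins, and so does $\phi_{a',b'}$. Let $\psi$ be the rule which sets the central count to zero and then applies $\phi_{a',b'}$. The central count is non-zero with probability at most $\Gamma$. By Lemma 2 and (5),
$$\mathcal E(\psi)\le16ke^{k/4}\tau+\Gamma.\tag{6}$$
Here $\psi$ depends on $S$, and $\mathcal E$ is evaluated as for a fixed rule.

**Step 3: the averages.** For rules which are functions of $B_x$, the criterion $\widehat L$ is a sum of one quadratic term for each value of $B_x$. We have $\widehat f_{\rm bin}(x)=\Gamma\widehat\psi(Y_x)$, where $\widehat\psi$ minimizes each of these terms over $[0,1]$.

For such a rule $\phi$, define $\phi^\flat$ by rounding $\phi$ down to a multiple of $1/K$ and setting it to zero when $|B_x|>K$. There are at most $n^K$ sets $S$, and each has at most $K^K$ bins. So all possible rules $\phi^\flat$ lie in a deterministic set $\Phi'$ with
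$$\ln\operatorname{card}\Phi'\le K\ln n+(2K)^{K^2+1}\le C\sqrt t\,\ln n.$$
By Lemma 3(i), the variable
$$Z=\max_{\phi\in\Phi'}\big(|L(\phi)-\mathbb EL(\phi)|+|\widehat L(\phi)-\mathbb E\widehat L(\phi)|\big)$$
has mean at most $C\sqrt k\,t^{-1/4}$.

Termwise optimality gives $\widehat L(\widehat\psi^\flat)\le\widehat L(\psi^\flat)+2(1+|Y|/T)/K$. Consequently
$$L(\widehat\psi^\flat)\le R(\psi^\flat)+2Z+2(1+|Y|/T)/K.$$
By Markov's inequality, $\mathbb EL(\widehat\psi)\le\mathbb EL(\widehat\psi^\flat)+(k+2)/K$ and $R(\psi^\flat)\le R(\psi)+(k+2)/K$. Since $\mathbb E|Y|\le T$, taking expectations and using (6) proves the theorem. ∎

### 6.4 Proof of Theorem 4

Let $\phi_0$ minimize $R$ over $\Phi$. For $\phi\in\Phi$ put $\psi=\phi-\phi_0$ and
$$v_\phi=\mathbb E_Q\,a\psi^2\le2\mathcal E(\phi)+2\mathcal E(\phi_0).$$
We claim that Lemma 3(ii) applies to $L(\phi)-L(\phi_0)$ and to $\widehat L(\phi)-\widehat L(\phi_0)$, with these $v_\phi$ and $B=CJ$.

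Apart from the terms containing $Y(x)/\Gamma$, the summands are bounded by $2|\psi(Y_x)|$. It therefore suffices to consider
$$V_y=\frac1k\sum_{x\in y+\mathbf U}Y(x)\psi(Y_x-\mathbf 1_0).$$
Only pixels with $|Y_x|\le J+1$ contribute. The square $y+\mathbf U$ is covered by four squares of side $r+1$, each contained in the patch of any of its pixels. So the contributing pixels hold at most $4(J+1)$ photons, and $|V_y|\le4(J+1)$. The Cauchy–Schwarz inequality and (2) give $\operatorname{av}_y\mathbb EV_y^2\le4(J+1)v_\phi$. This proves the claim.

Thus, simultaneously for all $\phi\in\Phi$, both differences are within $v_\phi/4+Z$ of their common mean $\mathcal E(\phi)-\mathcal E(\phi_0)$, where $\mathbb EZ\le CJk\ln(4\operatorname{card}\Phi)/T$. From $\widehat L(\widehat\phi)\le\widehat L(\phi_0)$ we get $\mathcal E(\widehat\phi)\le3\mathcal E(\phi_0)+2Z$, and then
$$L(\widehat\phi)-L(\phi_0)\le v_{\widehat\phi}/2+2Z\le4\mathcal E(\phi_0)+4Z.$$
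By Theorem 2,
$$\operatorname{Reg}(\widehat f_{\rm sel},g)\le5\mathcal E(\phi_0)+C_pJ^{2p'+3}\varepsilon^{-p'}e^{qk}/t.\tag{7}$$

Part (a) follows from $\mathcal E(\phi_0)\le2\varepsilon$ and $J\le C\ln t$.

In part (b), the last term of (7) is $t^{-1/2+o(1)}$. Since $k=o(\ln t)$ and $\mathbb P(|Y_x|\ge j)\le(ek/j)^j$, there is $J'=o(\ln t)$ with $\mathbb P(|Y_x|>J')\le1/t$. For $|z|\le J'$ we have $a(z)\ge e^{-k}g_0^{J'}=t^{-o(1)}$. Use (5) for the pair with $\|\Delta\|_2\le\varepsilon/2$. This gives
$$\mathcal E(\phi_0)\le t^{o(1)}\,\mathbb E_Q(2\Delta)^2+1/t+\varepsilon^2\le t^{-1/2+o(1)}.\qquad∎$$

### 6.5 Proof of Theorem 5

For any prior on $g$, the maximal regret over its support is at least the Bayes risk minus $\mathbb ER^*(g)$.

We identify $\mathbf I$ with $\{0,\dots,N-1\}^2$ and write $\mathbb T=\mathbb R/\mathbb Z$. The *$D$-grid* is a partition of $\mathbf I$ into $D^2$ rectangles whose sides are $\lfloor N/D\rfloor$ or $\lceil N/D\rceil$. We write $|\mathbf V|$ for the size of a set.

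**Lemma 4.** *Let $\vartheta$ be a random parameter, and let $Y$ have conditional law $\mathsf P_\vartheta$. Let $\zeta_x(\vartheta)$, $x\in\mathbf V$, be orthogonal random variables bounded by $1$. For any positive probability mass function $\mathsf P_0$,*
$$\operatorname{av}_{x\in\mathbf V}\mathbb E\big(\mathbb E[\zeta_x\mid Y]\big)^2\le\Big(\frac1{|\mathbf V|}\,\mathbb E\sum_y\frac{\mathsf P_\vartheta(y)^2}{\mathsf P_0(y)}\Big)^{1/2}.$$

*Proof.* Put $\overline{\mathsf P}=\mathbb E\mathsf P_\vartheta$ and $\rho(y)=\operatorname{av}_x(\mathbb E[\zeta_x\mid Y=y])^2\le1$. Bessel's inequality gives $\rho(y)\overline{\mathsf P}(y)^2\le\mathbb E\mathsf P_\vartheta(y)^2/|\mathbf V|$. Now use $\sum\overline{\mathsf P}\rho\le\sum\overline{\mathsf P}\sqrt\rho$ and the Cauchy–Schwarz inequality. ∎

**Proof of (a).** Let $D=\lceil2\sqrt T\rceil$ and $K=1+\lceil6\sqrt t\rceil$. Then $D^2/K^2\le\frac14\ln n$, and each rectangle $\mathbf V$ of the $D$-grid has $\Gamma|\mathbf V|\le1$.

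Draw frequencies $\xi_1,\dots,\xi_K\in\mathbb T^2$. For each rectangle draw a label $j_{\mathbf V}\in\{1,\dots,K\}$ and a phase $\omega_{\mathbf V}\in\mathbb T$. All draws are uniform and independent. Put
$$g(x)=\tfrac34+\tfrac14\cos2\pi(\xi_{j_{\mathbf V}}\cdot x+\omega_{\mathbf V}),\qquad x\in\mathbf V.$$
Each $g(x)$ has mean $3/4$ and variance $1/32$.

*The Oracle.* Let $\mathbf U'$ be the largest centred square of side at most $N/(4D)$. For large $n$ we have $c\le\Gamma|\mathbf U'|\le1$, so $\mathbf U'\subset\mathbf U$. Put
$$w(u)=\sum_{j=1}^K\cos(2\pi\xi_j\cdot u),\qquad V_x=\sum_{u\in\mathbf U'\setminus\{0\}}w(u)Y(x+u).$$
For $u\in\mathbf U'\setminus\{0\}$, the expectation $\mathbb E(g(x)-\frac34)g(x+u)w(u)$ equals $1/64$ if $x$ and $x+u$ lie in the same rectangle, and $0$ otherwise. For at least half of the pixels, $x+\mathbf U'$ lies in one rectangle. Hence $\gamma=\operatorname{av}_x\mathbb E(g(x)-\frac34)V_x\ge c$.

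Also $\mathbb Ew(u)^2=K/2$, so $\mathbb EV_x^2\le K$. The rule $\frac34+\gamma V_x/K$ shows that
$$\mathbb ER^*(g)\le\tfrac1{32}-\gamma^2/K.$$

*The Bayes risk.* Fix $\mathbf V$ and $j$, and condition on the frequencies other than $\xi_j$. Apply Lemma 4 with $\vartheta=(\xi_j,j_{\mathbf V},\omega_{\mathbf V})$ and
$$\zeta_{j,x}=\mathbb 1\{j_{\mathbf V}=j\}\cos2\pi(\xi_j\cdot x+\omega_{\mathbf V}).$$
For $\mathsf P_0$ take the law of $Y$ when all labels are uniform among those different from $j$.

Both $\mathsf P_\vartheta$ and $\mathsf P_0$ are products over the rectangles. On one rectangle, the $\chi^2$-divergence between the Poisson laws of two images $g,g'\ge1/2$ is $\exp(\Gamma\sum(g-g')^2/g')-1\le1$. By convexity the same bound holds for mixtures. On each rectangle other than $\mathbf V$, the label $j$ has probability $1/K$, so the divergence is at most $K^{-2}$. Therefore
$$\sum\mathsf P_\vartheta^2/\mathsf P_0\le2e^{D^2/K^2}\le2n^{1/4}.$$

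Removing the conditioning can only decrease $\mathbb E(\mathbb E[\zeta_{j,x}\mid Y])^2$. Since $g(x)-\frac34=\frac14\sum_j\zeta_{j,x}$ and $|\mathbf V|\ge cn/T$, the Bayes risk is at least
$$\tfrac1{32}-CK^2T^{1/2}n^{-3/8}.$$
As $K^3T^{1/2}\le CT^2\le Cn^{1/3}$, this is $\frac1{32}-o(1/K)$. The minimax regret is thus at least $c/K$ for large $n$.

**Proof of (b).** From now on $q=1/e$. Shrinking the patch can only increase $R^*$. We may therefore assume $k\sim\kappa\ln t$ for a fixed $\kappa>e$. Then
$$q^{qk}=t^{-\kappa/e+o(1)},\qquad\kappa/e>1.\tag{8}$$

Our images will take only the values $0$ and $1$, and we use the decoder for on–off signalling, as in [24]. Given a list of subsets of $\mathbf U$ labelled $0$ or $1$, consider the rule which returns the label of the first set containing all the photons of the patch, or $0$ if there is none.

Let $\Theta=\{u\in\mathbf U:g(x+u)=1\}$. Given their number, the photons are independent and uniform on $\Theta$. If $\Theta$ is contained in a listed set with label $g(x)$, then for any $\nu>0$ the probability of an error at $x$ is at most
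$$\mathbb P(|Y_x|<\nu)+\sum_{E\text{ with label}\ne g(x)}\big(|\Theta\cap E|/|\Theta|\big)^\nu.\tag{9}$$
Fix a small $\delta>0$ with $1/\delta$ an integer, and take $\nu=(q-2\delta)k$. The first term of (9) tends to zero if $|\Theta|\ge(q-\delta)m$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $\ln t>\sqrt{\ln n}$.* Here $T=t^{1+o(1)}$. Put $\beta=\delta^2/8$ and $D=\lceil\sqrt{T/\beta}\rceil$. Then $D\le N$ for large $n$, since $\Gamma\to0$. Let $h(y)$, $y\in(\mathbb Z/D\mathbb Z)^2$, be independent Bernoulli variables with mean $q$. Put $g(x)=h(x\bmod D)$.

Each residue occurs in the image at most $\lceil N/D\rceil^2\le4\beta/\Gamma$ times. Even when it is bright, it emits no photon with probability at least $e^{-4\beta}$. So the Bayes risk is at least $e^{-4\beta}q(1-q)$.

List the $D^2$ sets $E_y=\{u\in\mathbf U:h(y+u)=1\}$ with labels $h(y)$. Fix a pixel $x$ whose patch does not cross the border of the square. This excludes a fraction $O(\sqrt{k/T})=o(1)$ of the pixels. Then $\Theta=E_{x\bmod D}$ and $\mathbb E|\Theta|=qm$, while $\mathbb E|\Theta\cap E_y|=q^2m$ for $y\not\equiv x$.

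Changing the $i$-th variable of $h$ changes each of these cardinalities by at most $d_i$, where $\sum d_i\le2m$ and $\max d_i\le8\beta/\Gamma$. McDiarmid's inequality [18] bounds the probability of a deviation larger than $\delta m$ by
$$2\exp\Big(-2\delta^2m^2\Big/\sum d_i^2\Big)\le2e^{-k}.$$
Since $D^2e^{-k}\to0$, with probability tending to one no such deviation occurs. Then (9) is at most
$$o(1)+D^2\Big(\frac{q^2+\delta}{q-\delta}\Big)^{\nu}.$$
By (8), this tends to zero for small $\delta$. Thus $\mathbb ER^*(g)\to0$, and letting $\delta\to0$ gives $\liminf\mathcal R\ge q(1-q)$.

*Case 2: $\ln t\le\sqrt{\ln n}$.* Here $T=n^{o(1)}$. Put $D=\lceil2\sqrt t\rceil$. On each rectangle $\mathbf V$ of the $D$-grid let
$$g(x)=\mathbb 1\{\xi_{\mathbf V}\cdot x+\omega_{\mathbf V}\in[0,q)\},$$
with independent uniform $\xi_{\mathbf V}\in\mathbb T^2$ and $\omega_{\mathbf V}\in\mathbb T$. The values $g(x)$ are pairwise independent with mean $q$, and different rectangles are independent.

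Apply Lemma 4 to the counts in $\mathbf V$, with $\zeta_x=g(x)-q$ and with the Poisson law of constant mean $\Gamma$ as $\mathsf P_0$. For large $n$ we have $\sum\mathsf P_\vartheta^2/\mathsf P_0\le e^{\Gamma|\mathbf V|}\le\sqrt n$, whereas $|\mathbf V|=n^{1-o(1)}$. So the Bayes risk tends to $q(1-q)$.

List the sets
$$E_{\mathbf V,i}=\{u\in\mathbf U:\xi_{\mathbf V}\cdot u+i\delta\in(-\delta,q)\},\qquad0\le i<1/\delta,$$
with labels $\mathbb 1\{i\delta\in[0,q)\}$. Fix $x$ whose patch lies in a single rectangle $\mathbf V$. This excludes a fraction $O(\sqrt{k/\ln n})=o(1)$ of the pixels.

The phase $\omega=\xi_{\mathbf V}\cdot x+\omega_{\mathbf V}$ is uniform and independent of the frequencies. Condition on a value of $\omega$ at distance at least $2\delta$ from $0$ and $q$; the excluded values have probability at most $8\delta$. The set $E_{\mathbf V,i}$ with $\omega\in[i\delta,(i+1)\delta)$ contains $\Theta$ and has label $g(x)$. A wrongly labelled index $i$ has $i\delta$ at distance at least $2\delta$ from $\omega$. Hence, for each $u\ne0$:

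- $u\in\Theta$ with probability $q$;
- $u\in\Theta\cap E_{\mathbf V,i}$ with probability at most $q-\delta$ if the label is wrong;
- $u\in\Theta\cap E_{\mathbf V',i}$ with probability $q(q+\delta)$ if $\mathbf V'\ne\mathbf V$.

For linearly independent $u,u'$, the corresponding events are independent. There are at most $2m\ell$ linearly dependent pairs. So each cardinality, divided by $m$, has variance at most $2/\ell\le n^{-1/2+o(1)}$. The list has $n^{o(1)}$ members. By Chebyshev's inequality, all these proportions are within $o(1)$ of their means with probability tending to one. Then (9) is at most
$$o(1)+\delta^{-1}(1-\delta)^\nu+\delta^{-1}D^2(q+2\delta)^\nu.$$
By (8), this tends to zero for small $\delta$. Thus $\limsup\mathbb ER^*(g)\le8\delta$. Letting $\delta\to0$ gives $\liminf\mathcal R\ge q(1-q)=(e-1)/e^2$. ∎
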